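# A tight lower bound on pure dynamic programming for the economic lot sizing problem with constant capacity and piecewise linear concave costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Economic lot sizing with constant capacity, backlogging and concave inventory costs can be solved in $O(mT^3)$ time when the ordering costs are concave with $m$ linear segments per period (Ou, 2017). We determine how far this bound can be improved by pure dynamic programs, which use additions and minima in a pattern that does not depend on the costs. For every $m$, their worst-case size is $\Theta(\min\{m,T\}\,T^3)$. The hard demands are integers with $O(T\log T+\log m)$ bits. For general concave ordering costs the worst-case size is $\Theta(T^4)$, even with polynomially bounded demands and capacity. The lower bounds are unconditional, but they do not apply to algorithms that branch on cost comparisons.

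**Keywords:** Lower bound; Economic lot-sizing; Constant capacity; Dynamic programming; Concave ordering costs

## 1. Introduction

In the economic lot-sizing problem with constant capacity (ELS-CC), known demands over $T$ periods must be met by orders of size at most $C$. Ordering, holding and backlogging costs are concave. Florian and Klein [4] solved the problem by dynamic programming in $O(T^4)$ time. Cubic algorithms were later found for linear holding costs without backlogging by van Hoesel and Wagelmans [15], for fixed-plus-linear ordering costs and linear inventory costs by Van Vyve [16], and for fixed-plus-linear ordering costs and concave inventory costs by Ou [10]. Ou [11] then obtained $O(mT^3)$ time for piecewise linear concave ordering costs with $m$ segments per period on average. Recently, Papadopoulos [12] used the matrix searching methods of [2, 8] to solve the general problem in $O(T^3\alpha(T))$ deterministic time and $O(T^3)$ expected time, where $\alpha$ is the inverse Ackermann function.

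Matrix searching compares costs in order to decide which transitions to examine. A classical recursion examines a fixed set of transitions and combines their costs by additions and minima. Such a recursion is called a *pure* dynamic program [6]. In this paper we show that, with backlogging and general concave inventory costs, the smallest pure dynamic program has worst-case size $\Theta(\min\{m,T\}\,T^3)$ for $m$ segments, and $\Theta(T^4)$ for general concave ordering costs. Thus, within this class, the bound of [11] is optimal for every $m\le T$, and so is the bound of [4]. If the range minimum queries (RMQs) used in [11] are added as unit-cost operations with cost-independent ranges, they save at most a factor $O(\alpha(T))$.

The question matters beyond running time. A pure dynamic program is also a formulation of the problem, as a shortest path problem or as a flow problem in a hypergraph [9], and it remains valid when the costs change. Our result shows that the speed-up of [12] has no counterpart among acyclic shortest path formulations. If the segments represent competing suppliers, then in the worst case such a formulation needs order $T^3$ arcs per supplier, for up to $T$ suppliers. We are not aware of an earlier lower bound on dynamic programs for ELS-CC. For branch-and-bound applied to lot sizing, see Dey and Shah [3].

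There are two obstacles to the proof. Only $O(T^3)$ cost values are relevant, so counting inputs is not enough. Also, a program need only be correct for concave costs, whereas the usual bounds for $(\min,+)$ circuits [5, 6, 7] let the weights vary freely. We construct an instance with $\Omega(\min\{m,T\}\,T^3)$ tied plans and perturb it within the concave class. We then show that a program must essentially spend a separate operation on each of these plans. The decomposition into terms and contexts in Section 5 follows Jerrum and Snir [5]. The final count, based on arithmetically independent numbers, is in the spirit of Shoup and Smolensky [13].

## 2. Model

Period $t=1,\dots,T$ has demand $d_t\ge0$, order quantity $X_t$ and closing inventory $I_t$, which may be negative. Let $D_t=d_1+\dots+d_t$ and $D_0=0$, and assume $D_T\le TC$. The problem is

$$
\begin{aligned}
\text{minimize}\quad&\sum_{t=1}^T\big[P_t(X_t)+H_t(I_t)\big]\\
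\text{subject to}\quad&I_t=I_{t-1}+X_t-d_t,\quad 0\le X_t\le C\quad(t=1,\dots,T),\\
&I_0=I_T=0 .
\end{aligned}
$$

Here $H_t(0)=0$, and $H_t$ is concave on each of $(-\infty,0]$ and $[0,\infty)$. The function $P_t$ is nondecreasing and concave on $[0,C]$, with $P_t(0)=0$ and possibly a jump at zero. As in [11], we call this problem $\mathbf P_0$. In the special case $\mathbf P$ there are given breakpoints $0=B_{t,0}<\dots<B_{t,m_t}=C$, and

$$P_t(X)=s_{t,l}+p_{t,l}X\quad\text{for }B_{t,l-1}<X\le B_{t,l}.$$

We write $m=\frac1T\sum_t m_t$.

A *frame* consists of $T$, $C$, the demands and, in the case of $\mathbf P$, the breakpoints. An *input* is a finite expression

$$
c+\sum_q\lambda_qP_{t_q}(x_q)+\sum_q\nu_qH_{t'_q}(y_q),\tag{1}
$$

where $c,\lambda_q,x_q,y_q$ are fixed real numbers and the $\nu_q$ are fixed integers. Coefficients may be negative. In particular, every linear combination of the $s_{t,l}$ and $p_{t,l}$ is an input.

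**Definition.** A *pure dynamic program* for a frame is a sequence of gates. Each gate is the sum or the minimum of two arguments, and each argument is an input or an earlier gate. The last gate, called the output, must equal the optimal cost for every choice of the cost functions. The *size* of the program is its number of gates.

The program may depend on the frame in any way, and its inputs are free. Sorting residual demands and locating order sizes among the breakpoints therefore cost nothing.

We illustrate the construction on a small frame **E** for $\mathbf P_0$, with $T=16$, $C=7$ and

$$(d_1,\dots,d_{16})=(0,1,1,0,12,0,0,0,0,0,0,7,0,4,2,1).$$

## 3. Notation and property

Period $t\in\{0,\dots,T\}$ is a *regeneration period* if $I_t=0$. The following property is classical [4]; see also [11, Lemma 1].

**Lemma 1.** *Problem $\mathbf P_0$ has an optimal plan in which, for any two consecutive regeneration periods $t<t'$, at most one of $X_{t+1},\dots,X_{t'}$ lies strictly between $0$ and $C$.*

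In such a plan, every cumulative order quantity belongs to

$$S=\{y\in[0,D_T]: y-D_t\in C\mathbb Z\text{ for some }0\le t\le T\}.$$

In particular, integer demands and capacity give an integer optimal plan.

It also follows that the optimal cost, like the output of a program, is a continuous function of finitely many cost values. We allow adjacent segments of $P_t$ to have equal slopes. By continuity, nothing changes if correctness is required only for strictly decreasing slopes, as in [11].

We first check that the bounds of [4] and [11] are attained in our model.

**Theorem 1.** *Every frame has a pure dynamic program of size $O(T^4)$ for $\mathbf P_0$, and of size $O(\min\{m,T\}\,T^3)$ for $\mathbf P$.*

**Proof.** Start from $f_0(0)=0$. For $y\in S$ compute

$$f_t(y)=H_t(y-D_t)+\min\{f_{t-1}(y')+P_t(y-y'):y'\in S,\ y-C\le y'\le y\}.$$

Unreachable states are omitted; these depend only on the frame. By Lemma 1, the optimal cost is $f_T(D_T)$. We have $|S|=O(T^2)$, and each minimum has $O(T)$ candidates. So a period takes $O(T^3)$ gates.

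For $\mathbf P$, segment $l$ contributes $s_{t,l}+p_{t,l}y$ plus the minimum of $f_{t-1}(y')-p_{t,l}y'$ over the window $[y-B_{t,l},\,y-B_{t,l-1})$. For fixed $t$ and $l$, all windows have the same length. As in [14], cut the line into half-open intervals of that length and compute all prefix and suffix minima within each interval. Every window is a suffix of one interval followed by a prefix of the next. A segment thus takes $O(T^2)$ gates, and period $t$ takes $O(m_tT^2)$. Use the cheaper of the two methods in each period. ∎

## 4. The hard instances

Let $T\ge16$, $n=\lfloor(T-2)/7\rfloor\ge2$ and $R=n^3$. We choose $\mu\le n$ and integers

$$0<a_1<\dots<a_n<b_1<\dots<b_\mu<C$$

in one of two ways.

* **Case A** (problem $\mathbf P$, with $m$ segments in every period). Let $\mu=\min\{m,n\}$, $W=R^n$, $C=(m+1)W$, $a_i=W-R^{n-i}$ and $b_j=jW$. The breakpoints are $B_l=lW$ for $0\le l<m$, and $B_m=C$.
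* **Case B** (problem $\mathbf P_0$). Let $\mu=n$, $C=n(n+1)+1$, $a_i=i$ and $b_j=(j+1)n$. For later use, put $B_l=l$ for $0\le l\le C$.

In both cases, the numbers $x_{ij}=b_j-a_i$ are distinct and lie strictly between $0$ and $C$. Put

$$N=nC,\qquad K=2N+C,\qquad \varphi(a)=a(C-a),\qquad a_0=b_0=0.$$

### 4.1. An instance with many optimal plans

The horizon consists of the following blocks. The index $q$ is the position of a period within its block, and $I^+=\max\{I,0\}$.

| Block | Length | Demand | Rule | Inventory cost |
|---|---|---|---|---|
| 1 | $1$ | $0$ | free | $0$ |
| 2 | $n$ | $a_q-a_{q-1}$ | closed | $(M_1+\varphi(a_q))\min\{1,\lvert I\rvert\}$ |
| 3 | $n-1$ | $0$ | batch | $0$ |
| 4 | $n$ | $N-a_n$ if $q=1$, else $0$ | full | $2CI^+$ |
| 5 | $1$ | $0$ | closed | $\Lambda(I)$ |
| 6 | $n$ | $0$ | free | $0$ |
| 7 | $1$ | $0$ | closed | $\Lambda(I)$ |
| 8 | $n$ | $0$ if $q=1$, else $C$ | closed | $2CI^+$ |
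| 9 | $n-1$ | $0$ | batch | $0$ |
| 10 | $\mu$ | $b_q-b_{q-1}$ | closed | $(M_1+\varphi(b_q))\min\{1,\lvert I\rvert\}$ |
| 11 | $1$ | $C-b_\mu$ | free | $0$ |

These blocks take $6n+\mu+2\le T$ periods, and total demand is $2N$. Any remaining periods are appended as closed periods with zero demand and zero inventory cost. This defines the frame. Frame **E** is Case B with $n=2$.

Fix a pure dynamic program for the frame. Let $J$ be the finite set consisting of the integers in $[0,N]$ and all points of $[0,N]$ at which the program evaluates an inventory cost. Set $\Lambda(I)=I(2N-I)$ for $I\in J$, and interpolate linearly between these points. Put $\Lambda=0$ below $0$ and $\Lambda=N^2$ above $N$.

The rules *closed*, *full* and *batch* ask for $X=0$, $X=C$ and $X\in\{0,C\}$, respectively. We enforce them through the costs. Let $\psi_t(X)$ equal $X$, $-X$ and $C\,1_{X>0}-X$ in these three cases, and $0$ in a free period. Define

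$$
P_t(X)=(M_2+K+1)X+M_2\psi_t(X)+
\begin{cases}
-KX&\text{in blocks 1 and 3},\\
1_{X>0}&\text{in block 6},\\
KX&\text{in blocks 9 and 11},\\
0&\text{otherwise}.
\end{cases}
$$

Each $P_t$ is fixed-plus-linear, with nonnegative setup cost and slope at least $1$. We call this the *base instance*.

Let $U$ and $V$ be the inventories in blocks 5 and 7. Let $\Pi$ be the set of tuples $\pi=(i,j,k,r)$ with

$$1\le i\le n,\qquad 1\le j\le\mu,\qquad 0\le k<n,\qquad 1\le r\le n.$$

A plan has *type* $\pi$ if it obeys the rules, has $U=kC+a_i$ and $V=kC+b_j$, and places exactly one order in block 6, in position $r$. That order has size $x_{ij}$.

**Lemma 2.** *For suitable $M_1,M_2>0$, the optimal integer plans of the base instance are exactly the plans having a type in $\Pi$. Every type occurs.*

**Proof.** The total quantity ordered is fixed. So, up to a constant, an integer plan costs $M_2\Delta_2+M_1\Delta_1+\Delta_0$, where

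* $\Delta_2=nC+\sum_t\psi_t(X_t)$;
* $\Delta_1$ counts the periods of blocks 2 and 10 with nonzero inventory;
* $\Delta_0$ collects the remaining terms, which involve neither $M_1$ nor $M_2$.

There are finitely many integer plans. Take $M_1$ large and then $M_2$ large, so that the optimal ones minimize $(\Delta_2,\Delta_1,\Delta_0)$ lexicographically.

We have $\Delta_2\ge0$, with equality exactly when all rules are obeyed. Consider a plan that obeys them. Let it order $a$ in block 1, $kC$ in block 3, $(n-1-k')C$ in block 9 and $C-b$ in block 11. Here $0\le a,b\le C$ and $0\le k,k'<n$. The balance equations give

$$U=kC+a,\qquad V=k'C+b.$$

The inventory in position $q$ is $a-a_q$ in block 2 and $b-b_q$ in block 10. Hence $\Delta_1\ge n+\mu-2$, with equality exactly when $a=a_i$ and $b=b_j$ for some $i,j$. Assume that this holds.

The inventories in block 4 are the numbers $U-qC$ for $0\le q<n$. Their cost is

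$$2C\sum_{q=0}^{k}(U-qC)=2C(k+1)a_i+C^2k(k+1)=U^2+CU+\varphi(a_i).$$

Block 5 adds $2NU-U^2$. The orders in blocks 1 and 3 contribute $-KU$ to $\Delta_0$, and block 2 contributes $\sum_q\varphi(a_q)-\varphi(a_i)$. Since $K=2N+C$, these four contributions sum to a constant.

Likewise, blocks 8, 7 and 10 contribute $V^2+CV+\varphi(b_j)$, $2NV-V^2$ and $\sum_q\varphi(b_q)-\varphi(b_j)$. The orders in blocks 9 and 11 contribute $K(N-V)$. Again the sum is constant.

Thus $\Delta_0$ is a constant plus the number of orders in block 6. These orders total $V-U=(k'-k)C+x_{ij}\ne0$, so there is at least one. A single order suffices exactly when $k'=k$, and it can then be placed in any position. Every choice of $i,j,k,r$ gives a feasible plan. ∎

In **E**, the plan of type $(1,2,1,2)$ orders $1,7,7,7,5,1$ in periods $1,4,5,6,9,16$. It has $U=8$ and $V=13$.

### 4.2. Perturbing the costs

For $r=1,\dots,n$, fix two continuous piecewise linear functions that vanish at zero.

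* $\Gamma_r$ has slope $\gamma_{r,l}$ on $[B_{l-1},B_l]$.
* $G_r$ has a separate slope on each interval $[q-1,q]$, $q=1,\dots,N$, and is constant on each side of $[0,N]$.

Within each function, the listed slopes are positive and strictly decreasing. We choose all these slopes, over all $r$, to be linearly independent over $\mathbb Q$. Then the values $G_r(q)$, $1\le q\le N$, together with the $\gamma_{r,l}$, are also linearly independent over $\mathbb Q$.

Let $z$ be a vector of real variables $u_{ik},v_{jk},\sigma_r,\tau_r$. For $\pi=(i,j,k,r)\in\Pi$ define

$$
c_\pi=\Gamma_r(x_{ij})+\sum_{q<r}G_q(kC+a_i)+\sum_{q\ge r}G_q(kC+b_j),\tag{2}
$$

$$
\ell_\pi(z)=u_{ik}+v_{jk}+\sigma_r+x_{ij}\tau_r+c_\pi,\qquad F(z)=\min_{\pi\in\Pi}\ell_\pi(z).\tag{3}
$$

A *circuit for $F$* consists of binary sum and minimum gates and computes $F(z)$ for all real $z$. Its inputs, called *leaves*, are affine functions of $z$ with integer coefficients on the $u$ and $v$ variables.

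**Lemma 3.** *If the frame has a pure dynamic program of size $s$, then there is a circuit for $F$ with at most $s$ gates.*

**Proof.** Fix $z$, let $\varepsilon>0$, and change the base instance as follows.

* In block 5, add $\varepsilon u_{ik}$ to the inventory cost at $kC+a_i$, for all $i,k$. In block 7, add $\varepsilon v_{jk}$ at $kC+b_j$, for all $j,k$. Keep the values at all other points of $J$, and interpolate linearly.
* In position $r$ of block 6, add $\varepsilon(\sigma_r1_{X>0}+\tau_rX+\Gamma_r(X))$ to the ordering cost and $\varepsilon G_r(I)$ to the inventory cost.

The slopes of $\Lambda$ between consecutive points of $J$ are positive and strictly decreasing. The base ordering costs in block 6 have positive setup costs and slopes. So the new costs are admissible for all sufficiently small $\varepsilon$.

A plan of type $\pi$ changes in cost by $\varepsilon\ell_\pi(z)$. By Lemmas 1 and 2, the optimal cost therefore changes by $\varepsilon F(z)$ when $\varepsilon$ is small.

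Each input (1) changes by $\varepsilon$ times an affine function of $z$. This function has integer coefficients on $u$ and $v$, by the choice of $J$ and the integrality of the $\nu_q$. Use it as a leaf in place of the input. Next, if the arguments of a minimum gate have different values on the base instance, bypass the gate and use the smaller argument. The resulting circuit does not depend on $z$.

By induction over the gates, for each $z$ and all sufficiently small $\varepsilon$, every original gate changes by $\varepsilon$ times the corresponding value in the new circuit. At the output this value is $F(z)$. ∎

**Lemma 4.** *The numbers $c_\pi$ have the following properties.*

(i) *For fixed $(i,j)$, they are linearly independent over $\mathbb Q$.*

(ii) *For fixed $k$, they satisfy no nontrivial integer linear relation whose coefficients all have absolute value less than $R$.*

**Proof.** Each $\Gamma_r(x_{ij})$ is an integer combination of the slopes $\gamma_{r,l}$.

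(i) Suppose $\sum_{k,r}\theta_{kr}c_{(i,j,k,r)}=0$ with rational $\theta_{kr}$. By (2), the coefficient of $G_q(kC+b_j)$ is $\sum_{r\le q}\theta_{kr}$. It must vanish for every $q$ and $k$, so $\theta=0$.

(ii) A relation with coefficients $\theta_{ijr}$ implies $\sum_{i,j}\theta_{ijr}\Gamma_r(x_{ij})=0$ for each $r$. In Case B, the values of $\Gamma_r$ at $1,\dots,C$ are linearly independent over $\mathbb Q$, so $\theta=0$.

In Case A, we have $x_{ij}=B_{j-1}+R^{n-i}<B_j$. Suppose that some $\theta_{ijr}$ is nonzero. For this $r$, take the largest $j$ with a nonzero coefficient. The coefficient of $\gamma_{r,j}$ in the relation is then $\sum_i\theta_{ijr}R^{n-i}$. This sum cannot vanish, because its last nonzero $\theta_{ijr}$ is not divisible by $R$. This is a contradiction. ∎

## 5. The lower bound

Fix a circuit for $F$. We will divide $\Pi$ into groups, each with a common $k$ or a common $(i,j)$, so that different groups are served by disjoint parts of the circuit. Lemma 4 will then bound each part.

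### 5.1. Terms and contexts

A *node* is a gate or a leaf. The two argument connections of a gate are its *wires*.

A *derivation* of a node is a tree obtained by expanding the node recursively. We keep both arguments of a sum gate and one argument of a minimum gate, and we copy repeated nodes. The sum of the leaves of a derivation is a *term* of the node. The value of a node is the minimum of its terms. Let $\mathcal X_g$ be the set of gradients of the terms of $g$.

If a gate has $|\mathcal X_g|=1$, its value is affine, and we replace it by a leaf. We then delete all nodes that are not used by the output. From now on, every gate has $|\mathcal X_g|\ge2$.

To form a *context* of $g$, follow a path from the output to $g$. At each sum gate preceding $g$ on the path, choose a term of the other argument, and add up the chosen terms. The output has only the zero context. Let $\mathcal Y_g$ be the set of gradients of the contexts of $g$. A term of $g$ plus a context of $g$ is a term of the output. Hence

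$$\mathcal X_g+\mathcal Y_g\subseteq\mathcal E,$$

where $\mathcal E$ is the set of gradients of the terms of the output.

For a gradient $\xi$, write $\bar\xi$ for its $(u,v)$-part. We say that $\xi$ lies in *cell* $(i,j,k)$ if $\bar\xi$ is the gradient of $u_{ik}+v_{jk}$ and the $\tau$-part of $\xi$ is $x_{ij}$ times its $\sigma$-part.

**Lemma 5.** *Every element of $\mathcal E$ lies in a cell. Every $\ell_\pi$ is a term of the output, and no term of the output has the same gradient and a smaller constant.*

**Proof.** A term $\ell$ of the output satisfies $\ell\ge F$ everywhere. Its gradient $\xi$ is therefore a convex combination of the gradients of the $\ell_\pi$. Otherwise a separating direction would give $\ell<F$ far along a ray.

The vector $\bar\xi$ is integral, so it is a vertex of the unit cube. Hence all $\pi$ with positive weight in the combination have the same $(i,j,k)$, and $\xi$ lies in that cell.

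Given $\pi$, make $u_{ik}$, $v_{jk}$ and $\sigma_r$ very negative and keep the other variables near zero. This gives an open set on which $F=\ell_\pi$. The output has finitely many terms, so one of them equals $\ell_\pi$. All others are at least $\ell_\pi$ on this set, which proves the last claim. ∎

Call a pair $(\mathcal X,\mathcal Y)$ *proper* if $|\mathcal X|,|\mathcal Y|\ge2$ and $\mathcal X+\mathcal Y\subseteq\mathcal E$.

**Lemma 6.** *Exactly one of the following holds for a proper pair.*

(a) *The map $\xi\mapsto\bar\xi$ is constant on $\mathcal X$ or on $\mathcal Y$, and all cells met by $\mathcal X+\mathcal Y$ have the same $(i,j)$.*

(b) *The map is injective on both sets, and all cells met by $\mathcal X+\mathcal Y$ have the same $k$.*

**Proof.** We begin with an observation. Suppose that $\xi\ne\xi'$ in $\mathcal X$ have $\bar\xi=\bar\xi'$. For any $\eta\in\mathcal Y$, the vectors $\xi+\eta$ and $\xi'+\eta$ lie in the same cell $(i,j,k)$. So the $\tau$-part of $\xi-\xi'$ is $x_{ij}$ times its $\sigma$-part, and this $\sigma$-part is nonzero. Thus $\xi-\xi'$ determines $x_{ij}$, and hence $(i,j)$. Consequently, all cells met by $\xi+\mathcal Y$ have the same $(i,j)$.

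If the map is constant on $\mathcal X$, this gives (a). The same holds with the two sets exchanged.

Now suppose that the map is constant on neither set. Take $\xi,\xi'\in\mathcal X$ and $\eta,\eta'\in\mathcal Y$ with $\bar\xi\ne\bar\xi'$ and $\bar\eta\ne\bar\eta'$. We have

$$(\bar\xi+\bar\eta)+(\bar\xi'+\bar\eta')=(\bar\xi+\bar\eta')+(\bar\xi'+\bar\eta).$$

If the two cells on the left had different values of $k$, the sum would determine both cells. Then $\bar\xi+\bar\eta$ would equal one of the summands on the right, which is false. So the two cells on the left have the same $k$, and therefore all four do.

It follows that changing the element of $\mathcal X$, or the element of $\mathcal Y$, never changes $k$. Hence $k$ is constant on $\mathcal X+\mathcal Y$.

Finally, suppose that $\xi\neq\xi'$ in $\mathcal X$ have $\bar\xi=\bar\xi'$. By the observation, $\xi+\mathcal Y$ then lies in one cell, so the map is constant on $\mathcal Y$. This is a contradiction. Injectivity on $\mathcal Y$ follows by symmetry. ∎

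The *label* of a proper pair is "$(i,j)$" in case (a) and "level $k$" in case (b). By Lemma 6, the label is unchanged if we

* exchange the two sets;
* translate them by opposite vectors; or
* pass to subsets with at least two elements each.

A gate $g$ is *upper* if $|\mathcal Y_g|=1$. Otherwise it is *inner*, and it receives the label of $(\mathcal X_g,\mathcal Y_g)$. The output is upper.

**Lemma 7.** (i) *If a gate $h$ is an argument of an inner gate $g$, then $h$ is inner and has the label of $g$.*

(ii) *If both arguments $h,h'$ of a sum gate $g$ are gates, then they are inner and have the same label.*

(iii) *A gate labeled with a level occurs at most once in any derivation of the output.*

**Proof.** (i) Let $\omega=0$ if $g$ is a minimum gate. Otherwise, let $\omega$ be the gradient of a term of the other argument. Then $\mathcal X_h+\omega\subseteq\mathcal X_g$ and $\mathcal Y_g+\omega\subseteq\mathcal Y_h$. So $h$ is inner, and both labels equal that of $(\mathcal X_h+\omega,\mathcal Y_g)$.

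(ii) Take $\eta\in\mathcal Y_g$. Then $\mathcal X_{h'}+\eta\subseteq\mathcal Y_h$ and $\mathcal X_h+\eta\subseteq\mathcal Y_{h'}$. So both gates are inner, and both labels equal that of $(\mathcal X_h,\mathcal X_{h'}+\eta)$.

(iii) Suppose that such a gate $h$ occurs twice. The circuit is acyclic, so the two subtrees are disjoint. Replace both by a derivation with gradient $\xi$, or both by one with gradient $\xi'$, where $\xi\ne\xi'$ lie in $\mathcal X_h$. This gives two elements of $\mathcal E$ whose $(u,v)$-parts differ by $2(\bar\xi-\bar\xi')$. By Lemma 6(b), $\bar\xi-\bar\xi'$ is a nonzero integer vector. But both $(u,v)$-parts are $0/1$ vectors, a contradiction. ∎

### 5.2. Counting the gates

**Lemma 8.** *Every circuit for $F$ has at least $\mu n^3/4$ gates.*

**Proof.** For each $\pi\in\Pi$, fix a derivation of the output whose term is $\ell_\pi$. Walk down from its root as long as the current gate has an upper child in the derivation. Let $g_\pi$ be the upper gate where the walk stops. Let $\mathcal D_\pi$ be the subtree rooted there.

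*Step 1: expressing $c_\pi$ by wire weights.* For an upper gate $g$, all contexts have the same gradient. Let $\kappa_g$ be the least of their constants. The context of $g_\pi$ in the chosen derivation has constant $\kappa_{g_\pi}$. Otherwise we could substitute a cheaper context, contrary to Lemma 5.

Give each wire a weight, equal to the sum of two quantities:

* the constant of its argument if that argument is a leaf, and zero otherwise;
* $\kappa_g$ if it enters an upper minimum gate $g$, $\kappa_g/2$ if it enters an upper sum gate $g$, and zero otherwise.

By the stopping rule and Lemma 7(i), the root is the only upper gate of $\mathcal D_\pi$. Therefore

$$
c_\pi=\text{the total weight of the wires of }\mathcal D_\pi,\text{ counted with multiplicity}.\tag{4}
$$

*Step 2: forming the groups.* Suppose that $\mathcal D_\pi$ contains an inner gate. By Lemma 7(i) and (ii), all its inner gates have the same label. Put $\pi$ in the group of that label. For such a gate $h$, the gradient of $\ell_\pi$ lies in $\mathcal X_h+\mathcal Y_h$. So $\pi$ has the pair $(i,j)$, or the level $k$, named by the label.

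Suppose instead that $\mathcal D_\pi$ contains no inner gate. Then $g_\pi$ is a minimum gate, since a sum of two leaves would have been replaced by a leaf. So $\mathcal D_\pi$ has a single wire, which comes from a leaf. The gradient of this leaf and the unique element of $\mathcal Y_{g_\pi}$ determine $\pi$. Put $\pi$ in a group by itself.

No wire occurs in the subtrees $\mathcal D_\pi$ of two different groups. Indeed:

* for a wire into an inner gate, the group is given by the label of that gate;
* for a wire into an upper sum gate, it is given by the common label of that gate's inner arguments;
* for a wire into an upper minimum gate, it is given by the label of the argument if that is an inner gate, and it is the singleton just described if the argument is a leaf.

*Step 3: bounding each group.* Consider a nonempty group with $s$ members whose subtrees use $w$ distinct wires. We show that $w\ge s/2$. This is immediate for the singletons of Step 2.

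Suppose that the label is $(i,j)$. By (4), the $s$ numbers $c_\pi$ are integer combinations of $w$ weights. Lemma 4(i) gives $w\ge s$.

Suppose that the label is a level. Then $s\le\mu n^2\le R$. By Lemma 7(iii), no wire is repeated within a subtree $\mathcal D_\pi$, so each $c_\pi$ is a $0/1$ combination of the $w$ weights. Consider the sums

$$\sum_\pi\theta_\pi c_\pi,\qquad\theta_\pi\in\{0,\dots,R-1\},$$

taken over the group. By Lemma 4(ii), these $R^s$ sums are distinct. Each is a combination of the $w$ weights with integer coefficients between $0$ and $s(R-1)<R^2$. Hence $R^s\le R^{2w}$, and $w\ge s/2$.

Summing over the groups, the circuit has at least $|\Pi|/2=\mu n^3/2$ wires. Each gate has two wires. ∎

Lemmas 3 and 8 give the main result.

**Theorem 2.** *Let $T\ge16$ and $n=\lfloor(T-2)/7\rfloor$. Backlogging and general concave inventory costs are allowed.*

(i) *For every integer $m\ge1$, there is a frame for $\mathbf P$ with $m$ segments in every period on which every pure dynamic program has size at least*

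$$\tfrac14\min\{m,n\}\,n^3 .$$

*Its demands, capacity and breakpoints are integers with $O(T\log T+\log m)$ bits.*

(ii) *There is a frame for $\mathbf P_0$ on which every pure dynamic program has size at least $n^4/4$. Its capacity is an integer of order $O(T^2)$, and its demands are integers of order $O(T^3)$.*

*By Theorem 1, both bounds are tight up to a constant factor.*

We close with the two consequences announced in Section 1. A *program with RMQs* may also form a static array of inputs and earlier gates, at a cost equal to its length. It may then take the minimum of any contiguous range of the array at unit cost. The arrays and ranges depend only on the frame.

**Corollary 1.** *On the frames of Theorem 2, with $\mu=\min\{m,n\}$ in case (i) and $\mu=n$ in case (ii), the following hold.*

(a) *Suppose that an acyclic network has arc lengths of the form (1), and that its shortest source–sink distance equals the optimal cost for all cost functions. Then it has at least $\mu n^3/8$ arcs.*

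(b) *Every program with RMQs that computes the optimal cost for all cost functions has size $\Omega(\mu T^3/\alpha(T))$.*

**Proof.** (a) The shortest path recursion is a pure dynamic program with at most two gates per arc.

(b) An array of length $L$ can be preprocessed with $O(L)$ binary minima so that each range minimum is the minimum of $O(\alpha(L))$ stored values. The choice of these values depends only on the range [1, 17]. A program with RMQs of size $s$ thus yields a pure dynamic program of size $O(s\,\alpha(s))$. If $s>T^4$, there is nothing to prove. Otherwise $\alpha(s)=O(\alpha(T))$, and Theorem 2 applies. ∎

## 6. Concluding remarks

For $m\le T$, the factor $m$ in the $O(mT^3)$ bound cannot be removed by a better choice of states or transitions, as long as the recursion remains pure. The algorithms of [12] remove it by letting cost comparisons guide the computation. For general concave costs, Theorem 2 shows that this ability is worth a factor of at least order $T/\alpha(T)$ in the worst case.

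Three questions remain open. Our construction uses backlogging, and we do not know whether the bounds hold without it. Theorem 2(i) uses exponentially large integers, and it may be possible to reduce them to polynomial size, as in Theorem 2(ii). Finally, Corollary 1(a) concerns acyclic network formulations, and smaller linear programming formulations of other kinds are not excluded.
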